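\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{Def}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\def\egaldef{\stackrel{\mbox{\tiny def}}{=}}
\DeclareMathOperator{\atanh}{atanh}

\title{Imposing Beliefs on Large Ising Models:\\
a Computational Threshold at the Spontaneous Magnetization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the updating of an Ising model when observations come as
prescribed marginals for some of its variables. The graph, the fields and
the signs of the couplings are arbitrary. Each coupling is at most a small
constant, but their total strength $\beta$ at a node may lie far beyond the
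uniqueness threshold. We show that this problem has a sharp computational
threshold, located at the positive root $m^*$ of $m=\tanh(\beta m)$. When
all the means exceed $m^*$ in absolute value by a fixed margin, the updated
model, its free energy and its predictions can be computed to any accuracy
in randomized polynomial time. Moreover, a fixed point of mirror belief
propagation with such means is accurate at every node. As soon as means
slightly below $m^*$ are allowed, all three tasks are NP-hard. The core of
the work is a maximum principle, which makes the expansion around
independent spins converge up to a first order phase transition, in spite
of metastable states.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a large, partially observed system, an observation often determines the
distribution of a variable rather than its value. The other variables must
then be predicted from a model which has been updated to match these
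distributions. This is known as Jeffrey's rule, as inference with soft
constraints, or as $I$-projection (Csisz\'ar~\cite{Csiszar}).

The example behind this work is the method of Martin, Lasgouttes and
Furtlehner~\cite{MLF} for road traffic. They encode each real observation
as the marginal of a latent spin, and impose these marginals on an Ising
model by a variant of belief propagation (BP) called mirror BP; see also
Teh and Welling~\cite{TW}. The model itself is built from marginals by the
Bethe formula, and its couplings are tempered until a phase transition
disappears. Both steps therefore specify the model by its marginals instead
of its fields. On a graph with cycles, neither step is guaranteed to be
accurate.

Some restriction is needed, because recovering fields from marginals is
NP-hard in general (Montanari~\cite{Montanari}, Bresler et
al.~\cite{BGS}). The problem is tractable when partition functions can be
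approximated under all fields (Singh and Vishnoi~\cite{SV}), which is the
case under Dobrushin's condition or the spectral condition of Eldan et
al.~\cite{EKZ}. At lower temperatures, the main algorithms for arbitrary
graphs concern ferromagnets whose fields all have the same sign (Jerrum and
Sinclair~\cite{JS}, Koehler~\cite{Koehler}). Soft constraints produce
fields of both signs, even if all the prescribed means are positive. With
such fields ferromagnets are \#BIS-hard~\cite{GJ}, and the recent algorithm
of Liu and Yin~\cite{LY} takes time $\exp(\widetilde O(N^{1/3}))$ on $N$
variables. The result closest to ours is that of Carlson et
al.~\cite{CDKP}. They fix one number, the total magnetization of a
ferromagnet without field, and find a computational threshold at the
spontaneous magnetization of the regular tree. Here there may be one
constraint per node, and the couplings may be frustrated.

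The setting is the following. Spins $\sigma_i\in\{-1,1\}$ are attached to
the nodes of $\V=\{1,\dots,N\}$. The coupling matrix $J$ is symmetric, has
zero diagonal, and satisfies
\begin{equation}\label{eq:class}
 \beta_i\egaldef\sum_j|J_{ij}|\le\beta,\qquad |J_{ij}|\le\varepsilon .
\end{equation}
We take $\varepsilon$ small but \emph{independent of $N$}. A typical
instance is any graph of large bounded degree $\Delta$, with couplings in
$[-\beta/\Delta,\beta/\Delta]$. For a vector of fields $h$, let
\[
 P_h(\sigma)\egaldef\frac{e^{H_h(\sigma)}}{Z(h)},\qquad
 H_h(\sigma)\egaldef\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i .
\]
Means $b_i\in(-1,1)$ are prescribed on a set $\V^*\subset\V$. (A node with
$b_i=\pm1$ can be removed, by shifting the fields of its neighbors.) The
\emph{updated model} $Q$ minimizes the Kullback--Leibler divergence
$\KL(\cdot\|P_h)$ under these constraints. It does not depend on the fields
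on $\V^*$, which we set to zero. Equivalently, $Q$ attains the free energy
\begin{equation}\label{eq:F}
 F\egaldef\max\bigl\{\E_\nu H_h+\mathrm{Ent}(\nu)\ :\
 \E_\nu\sigma_i=b_i\text{ for }i\in\V^*\bigr\},
\end{equation}
where $\mathrm{Ent}$ is Shannon's entropy. It is classical~\cite{Csiszar}
that there is exactly one vector $g$, equal to $h$ outside $\V^*$, such that
$P_g$ satisfies the constraints, and that $Q=P_g$. The case $\V^*=\V$ is the
calibration of fields from marginals. When $\V^*=\emptyset$, we have
$F=\log Z(h)$.

We address three questions:
\begin{itemize}
 \item[(i)] Can one read from the output of mirror BP that it is accurate?
 \item[(ii)] For which marginals can $Q$ be computed, to any accuracy, in
 polynomial time?
 \item[(iii)] Where does this become impossible?
\end{itemize}
One inequality per node answers all three. It compares the mean of a spin
with the spontaneous magnetization of the Curie--Weiss model at inverse
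temperature $\beta_i$. Mean field theory is known to give $\log Z$ up to a
small error \emph{per node} when $\varepsilon$ is small (Basak and
Mukherjee~\cite{BM}). This controls neither a given marginal nor the
relative error on $Z$. Finer control of phases is available for Kac
potentials in Euclidean space (Lebowitz et al.~\cite{LMP}), through contours
which have no direct counterpart on an arbitrary graph.

Section~\ref{sec:def} introduces the condition and states the results.
Section~\ref{sec:exp} contains the main argument, which is the convergence
of an expansion around independent spins. Questions (i) and (ii) are treated
in Section~\ref{sec:algo}, together with the calibration problem
of~\cite{MLF}. Section~\ref{sec:hard} answers question (iii).

\section{Polarized beliefs}\label{sec:def}

\subsection{The polarization condition}

For $|u|<1$, let $\kappa(u)\egaldef\atanh(u)/u$, with $\kappa(0)=1$. This
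function is even, and increases from $1$ to $\infty$ on $[0,1)$. For
$\beta>1$, the positive root $m^*(\beta)$ of $m=\tanh(\beta m)$ is
characterized by $\kappa(m^*)=\beta$.

\begin{Def}
A vector $m\in(-1,1)^\V$ is \emph{$\delta$-polarized} if
$\kappa(m_i)\ge\beta_i+\delta$ for all $i\in\V$.
\end{Def}

If $|m_i|\ge b>m^*(\beta)$ for all $i$, then $m$ is
$(\kappa(b)-\beta)$-polarized. At a node where $m_i=0$, one recovers
Dobrushin's condition $\beta_i<1$. Since $\min(\kappa,\beta+\delta)$ is
uniformly continuous, the condition is stable: for $\delta'<\delta$, any
vector close enough to $m$ in sup norm is $\delta'$-polarized, and the
allowed distance depends only on $\beta,\delta,\delta'$.

A spin of mean $u$ has entropy $\log2-I(u)$, where
$I(u)=\sum_{k\ge1}u^{2k}/(2k(2k-1))$. Its divergence from a spin of mean $v$
is
\[
 D(u\|v)=I(u)-I(v)-(u-v)\atanh v .
\]
The role of $\kappa$ comes from the next lemma, which is a form of the
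inequality of Kearns and Saul~\cite{KS}; see also~\cite{OW}.

\begin{lemma}\label{lem:KS}
For $|u|\le1$ and $|v|<1$, one has $1-v^2\le1/\kappa(v)$ and
\[
 D(u\|v)-\frac{\kappa(v)}2(u-v)^2
 =I(u)-I(v)-\frac{\kappa(v)}2(u^2-v^2)\ \ge\ \frac{(u^2-v^2)^2}{12}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\kappa(v)=\sum_{k\ge0}v^{2k}/(2k+1)$, and the
equality from $\atanh v=v\kappa(v)$. Finally, $t\mapsto I(\sqrt t)$ has
derivative $\kappa(\sqrt t)/2$ and second derivative at least $1/6$.
\end{proof}

\subsection{The threshold}

Until the end of Section~\ref{sec:algo}, we fix $\beta\ge1$ and
$\delta\in(0,1]$, and assume \eqref{eq:class} with
$\varepsilon\le\varepsilon_0(\beta,\delta)$, a sufficiently small positive
constant. All other constants, including the degrees of polynomials, also
depend only on $\beta$ and $\delta$. Real numbers are handled to
polynomially many bits, and we do not track rounding errors.

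\begin{theorem}\label{thm:acc}
Let $m$ be $\delta$-polarized, with $m_i=b_i$ on $\V^*$ and
\begin{equation}\label{eq:res}
 \bigl|\atanh m_i-h_i-(Jm)_i\bigr|\le2\beta\varepsilon
 \qquad\text{for all } i\notin\V^*.
\end{equation}
Then $|\E_Q\sigma_i-m_i|\le C\varepsilon$ for every $i\in\V$. This applies
to every fixed point of mirror BP whose beliefs have $\delta$-polarized
means.
\end{theorem}

\begin{theorem}\label{thm:alg}
Suppose that the vector of means of $Q$ is $\delta$-polarized. Given
$J,h,\V^*,b$ and $\theta\in(0,1)$, a randomized algorithm running in time
polynomial in $N$ and $1/\theta$ computes, with probability at least $3/4$,
\begin{itemize}
 \item[(a)] the free energy $F$, within $\theta$;
 \item[(b)] all the predictions $\E_Q\sigma_i$, within $\theta$;
 \item[(c)] fields $g$ such that $P_g$ is within $\theta$ of $Q$ in total
 variation.
\end{itemize}
\end{theorem}

When $\V^*=\V$, the hypothesis is read directly from the data. In general
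the algorithm does not need to be told the unobserved means, nor their
signs. For $\V^*=\emptyset$, it is a fully polynomial randomized
approximation scheme for the partition function of every model
\eqref{eq:class} whose own means are polarized.

\begin{theorem}\label{thm:hard}
Let $\beta>1$ and $\varepsilon>0$ be arbitrary, and let $b$ be rational with
$0<b<m^*(\beta)$. Consider the instances satisfying \eqref{eq:class} in
which all the prescribed means are at least $b$. Unless
$\mathrm{NP}=\mathrm{RP}$, none of the tasks (a), (b), (c) can be performed
on them in randomized time polynomial in $N$ and $1/\theta$. For (a) and (c)
this holds with $\V^*=\V$. For (b) it holds with a single unobserved node
$o$, which has $\beta_o\le1/2$.
\end{theorem}

Note that the node $o$ satisfies the polarization condition whatever its
mean. The hard couplings become tractable when the prescribed means are
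raised above $m^*$. Theorem~\ref{thm:alg} therefore cannot follow from a
criterion which bears on $J$ alone.

\section{Building a convergent expansion}\label{sec:exp}

Let $x$ be a $\delta$-polarized vector, and define the fields
\[
 h^x_i\egaldef\atanh x_i-(Jx)_i .
\]
Let $p$ be the product law with means $x$, and $\varphi_i=\sigma_i-x_i$. In
this section, $\E$ without subscript refers to $p$. Expanding the products
$\varphi_i\varphi_j$ gives
\begin{equation}\label{eq:center}
 e^{H_{h^x}(\sigma)}
 =\Bigl(e^{-\sum_{i<j}J_{ij}x_ix_j}\prod_i\frac2{\sqrt{1-x_i^2}}\Bigr)\,
 p(\sigma)\exp\Bigl(\sum_{i<j}J_{ij}\varphi_i\varphi_j\Bigr).
\end{equation}
We wish to treat the last factor as a perturbation. The difficulty is that
it may create other phases, with means far from $x$. These must be shown to
be negligible near every node.

\subsection{A dominating ferromagnet}

Let $\chi_i=-\varphi_i$ if $x_i\ge0$, and $\chi_i=\varphi_i$ otherwise. Thus
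$|x_i|-\chi_i$ is a spin of mean $|x_i|$, and for $d\ge1$,
\begin{equation}\label{eq:mom}
 \E\chi_i^d=\frac{1-x_i^2}2
 \Bigl[(1+|x_i|)^{d-1}+(-1)^d(1-|x_i|)^{d-1}\Bigr]=|\E\varphi_i^d|\ \ge0 .
\end{equation}
This positivity was used by Sudderth et al.~\cite{SWW} to determine the sign
of the loop series of Chertkov and Chernyak~\cite{CC}. We use it to dominate
our expansion by that of a slightly stronger ferromagnet. Set
\[
 \gamma\egaldef\frac\delta4,\qquad
 c\egaldef\frac15\log\Bigl(1+\frac\gamma\beta\Bigr),\qquad
 A_{ij}\egaldef e^{5c}|J_{ij}|,\qquad a_i\egaldef\sum_jA_{ij}.
\]
Then
\begin{equation}\label{eq:A}
 A_{ij}\le2\varepsilon,\qquad a_i+2\gamma\le\beta_i+\tfrac34\delta\le2\beta,
 \qquad \sum_jA_{ij}^2\le4\beta\varepsilon .
\end{equation}
By stability of the polarization condition, there is $\eta_0\in(0,1)$,
depending only on $\beta$ and $\delta$, such that
\begin{equation}\label{eq:eta}
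 \kappa(u)\ge a_i+2\gamma\qquad
 \text{whenever } |u|<1 \text{ and } \bigl|u-|x_i|\bigr|\le\eta_0 .
\end{equation}
For $U\subset\V$ and $f\in\mathbb R^U$, let $\nu_{U,f}$ be the law of
$(\chi_i)_{i\in U}$ whose density with respect to $p$ is
\[
 \frac1{W_U(f)}\exp\Bigl(\sum_{i<j\in U}A_{ij}\chi_i\chi_j
 +\sum_{i\in U}f_i\chi_i\Bigr).
\]
This is a ferromagnet. By the FKG inequality~\cite{FKG}, its covariances are
nonnegative for all $f$, so that its means increase with $f$.

\begin{proposition}[Maximum principle]\label{prop:max}
If $0\le f_j\le4\varepsilon$ for all $j\in U$, then for every $i\in U$,
\[
 \E_{\nu_{U,f}}\chi_i\le8\beta^2\varepsilon/\gamma^2 .
\]
\end{proposition}

The mean field equations alone cannot give this bound, since a metastable
phase satisfies them too. One has to compare free energies, with an error
proportional to the size of the deviation and not to $N$. To do so, we first
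move to a state whose covariance is bounded, by means of a second order
condition at a maximum. A similar device appears in the Hamilton--Jacobi
approach of Mourrat~\cite{Mourrat}. We then truncate the means of this
state by resampling spins.

\begin{proof}
All indices range over $U$. Let $\tau=4\varepsilon$.

\emph{Step 1: a state with bounded covariance.} The function
\[
 \Psi(g)\egaldef\log W_U(\tau\mathbf1+g)-\frac{\|g\|_2^2}{2\gamma}
\]
attains its maximum over $[0,\infty)^U$, because $\log W_U$ grows at most
linearly. Let $g$ be a maximizer and $\nu=\nu_{U,\tau\mathbf1+g}$. Let $y$
and $\Sigma$ be the mean and the covariance matrix of $\chi$ under $\nu$.

Expand the exponential in $\partial_iW_U$. By \eqref{eq:mom} all the terms
are nonnegative, and one of them is $(\tau+g_i)\E\chi_i^2>0$. Hence $y_i>0$.
Since $\partial_i\Psi=y_i-g_i/\gamma$, the maximizer is interior. The first
and second order conditions give
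\begin{equation}\label{eq:cov}
 g=\gamma y,\qquad \|\Sigma\|_{\mathrm{op}}\le1/\gamma .
\end{equation}
As $f\le\tau\mathbf1+g$, it is enough to bound $y$.

For any law $\nu'$ with mean $y'\ge0$, define
\[
 \mathcal L(\nu')\egaldef\E_{\nu'}\sum_{i<j}A_{ij}\chi_i\chi_j
 -\KL(\nu'\|p)+\sum_i\Bigl(\tau y'_i+\frac\gamma2y_i'^2\Bigr).
\]
The Gibbs variational principle yields
\begin{equation}\label{eq:opt}
 \mathcal L(\nu')\le\Psi(\gamma y')\le\Psi(\gamma y)=\mathcal L(\nu).
\end{equation}

\emph{Step 2: truncation.} Let $\eta=\eta_0/(4\beta)$ and
$d_i=\max(y_i-\eta,0)$. We claim that $d=0$. Draw $\chi$ from $\nu$. Then,
independently for each $i$, replace $\chi_i$ by a fresh sample from $p$ with
probability $q_i=d_i/y_i\le d_i/\eta$. The resulting law $\nu'$ has means
$y'_i=y_i-d_i=\min(y_i,\eta)$. For $i\ne j$, its covariances are
$(1-q_i)(1-q_j)\Sigma_{ij}$. We compare $\mathcal L(\nu')$ with
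$\mathcal L(\nu)$ term by term.

The part of the energy carried by covariances decreases by at most
\begin{equation}\label{eq:l1}
 \sum_{i<j}A_{ij}(q_i+q_j)|\Sigma_{ij}|
 =\sum_iq_i\sum_jA_{ij}|\Sigma_{ij}|
 \le\frac{2\sqrt{\beta\varepsilon}}{\gamma\eta}\sum_id_i ,
\end{equation}
by the Cauchy--Schwarz inequality, \eqref{eq:A} and \eqref{eq:cov}. Write
$\ell_i=\eta d_i+d_i^2/2$. The part carried by means decreases by
\begin{equation}\label{eq:l2}
 d^{\mathsf T}Ay'+\tfrac12d^{\mathsf T}Ad\le\sum_ia_i\ell_i ,
\end{equation}
because $y'\le\eta$ and $2d_id_j\le d_i^2+d_j^2$. The last sum in
$\mathcal L$ decreases by $\sum_i(\tau d_i+\gamma\ell_i)$.

For the divergence, write $u_i=|x_i|$ and
\[
 \KL(\nu\|p)=\KL\bigl(\nu\,\|\otimes_i\nu_i\bigr)+\sum_iD(u_i-y_i\|u_i),
\]
where the $\nu_i$ are the marginals of $\nu$. The resampling acts on each
coordinate separately, so it maps $\otimes_i\nu_i$ to $\otimes_i\nu'_i$. By
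the data processing inequality, the first term does not increase. When
$d_i>0$, the $i$-th term of the sum decreases by
\[
 D(u_i-y_i\|u_i-\eta)+d_i\int_{u_i-\eta}^{u_i}\frac{du}{1-u^2}
 \ \ge\ (a_i+2\gamma)\ell_i ,
\]
where we used both parts of Lemma~\ref{lem:KS}, and \eqref{eq:eta}.
Together with \eqref{eq:l1} and \eqref{eq:l2}, this gives
\[
 \mathcal L(\nu')-\mathcal L(\nu)\ \ge\
 \Bigl(\gamma\eta-\tau-\frac{2\sqrt{\beta\varepsilon}}{\gamma\eta}\Bigr)
 \sum_id_i .
\]
The bracket is positive when $\varepsilon_0$ is small. By \eqref{eq:opt}, we
get $d=0$, that is, $Y\egaldef\max_iy_i\le\eta$.

\emph{Step 3: contraction.} Choose $i$ with $y_i=Y$. Under $\nu$, the
conditional mean of $\chi_i$ given the other variables is $\Lambda(X)$,
where
\[
 \Lambda(t)=u_i-\tanh(\atanh u_i-t),\qquad
 X=\tau+\gamma y_i+\sum_jA_{ij}\chi_j .
\]
By \eqref{eq:A} and \eqref{eq:cov}, the variance of $X$ is at most
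$4\beta\varepsilon/\gamma$. Its mean lies between $0$ and
$\tau+(a_i+\gamma)Y\le\eta_0$. We have $\Lambda(0)=0$ and $|\Lambda''|\le1$.
On $[0,\eta_0]$, Lemma~\ref{lem:KS} and \eqref{eq:eta} give
$\Lambda'\le1/(a_i+2\gamma)$. Therefore
\[
 Y=\E_\nu\Lambda(X)\le\frac{\tau+(a_i+\gamma)Y}{a_i+2\gamma}
 +\frac{2\beta\varepsilon}\gamma .
\]
It follows that $\gamma Y\le4\varepsilon+4\beta^2\varepsilon/\gamma
\le8\beta^2\varepsilon/\gamma$.
\end{proof}

\subsection{Summing over connected sets}

We return to the couplings $J$. For $U\subset\V$, and for $S\subset\V$ with
$|S|\ge2$, let
\[
 \Xi_U\egaldef\E\exp\Bigl(\sum_{i<j\in U}J_{ij}\varphi_i\varphi_j\Bigr),
 \qquad
 w(S)\egaldef\E\sum_G\prod_{ij\in G}\bigl(e^{J_{ij}\varphi_i\varphi_j}-1\bigr),
\]
where $G$ ranges over the connected graphs with vertex set $S$. Sums over
$S$ will always be restricted to $|S|\ge2$. For $v\in\V$ and $|t|\le2$, we
write $\Xi_U^{v,t}$ and $w^{v,t}(S)$ for the same quantities with
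$\varphi_v$ fixed to $t$. Averaging over $t=\varphi_v$ gives back $\Xi_U$ and
$w(S)$.

Splitting a graph into its components shows that $\Xi_U=\Xi_U(1)$, where
\[
 \Xi_U(z)\egaldef\sum_{\mathcal S}\prod_{S\in\mathcal S}w(S)z^{|S|}
\]
and $\mathcal S$ ranges over the families of disjoint subsets of $U$. Define
$\Xi_U^{v,t}(z)$ in the same way. Isolating the component of $v\in U$, we get
\begin{equation}\label{eq:rec}
 \Xi_U^{v,t}(z)=\Xi_{U\setminus v}(z)
 +\sum_{S:\,v\in S\subset U}w^{v,t}(S)\,z^{|S|}\,\Xi_{U\setminus S}(z),
\end{equation}
and the same identity holds without superscripts. The quantities of interest
are the ratios
\[
 R_U^{v,t}(z)\egaldef\Xi_U^{v,t}(z)/\Xi_{U\setminus v}(z).
\]

\begin{proposition}\label{prop:zero}
There is $\zeta\le\min(C\varepsilon,1/2)$ such that, for all
$v\in U\subset\V$, $|t|\le2$ and complex $|z|\le e^c$,
\[
 \Xi_U(z)\ne0\qquad\text{and}\qquad|R_U^{v,t}(z)-1|\le\zeta .
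\]
\end{proposition}

\begin{proof}
Put a bar on the quantities built from $(A,\chi)$ instead of $(J,\varphi)$.
Expanding the exponentials,
\[
 w^{v,t}(S)=\sum_n t^{\deg_n(v)}\prod_{i<j}\frac{J_{ij}^{n_{ij}}}{n_{ij}!}
 \prod_{i\in S\setminus v}\E\varphi_i^{\deg_n(i)},
\]
where $n$ ranges over the connected multigraphs on $S$. Each of them has at
least $|S|-1$ edges. By \eqref{eq:mom} and $|\chi_v|\le2$,
\begin{equation}\label{eq:dom}
 e^{5c(|S|-1)}|w^{v,t}(S)|\le\bar w^{v,2}(S),\qquad
 0\le\bar w(S)\le\bar w^{v,2}(S).
\end{equation}

The ratio $\bar\Xi_U^{v,t}/\bar\Xi_{U\setminus v}$ equals $1$ at $t=0$. Its
logarithmic derivative in $t$ is the mean of $\sum_jA_{vj}\chi_j$ under
$\nu_{U\setminus v,f}$, with $f_j=tA_{vj}$. For $0\le t\le2$, these fields
lie in $[0,4\varepsilon]$. Proposition~\ref{prop:max} and \eqref{eq:dom}
thus give
\[
 \bar\Xi_U\le\bar\Xi_U^{v,2}\le e^\xi\,\bar\Xi_{U\setminus v},
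 \qquad \xi\egaldef32\beta^3\varepsilon/\gamma^2 .
\]
Removing nodes one at a time, we obtain
$\bar\Xi_{\V\setminus S}\ge e^{-\xi(|S|-1)}\bar\Xi_{\V\setminus v}$ for
$v\in S$. All the terms in the barred version of \eqref{eq:rec} are
nonnegative, so
\[
 \sum_{S\ni v}\bar w^{v,2}(S)\,e^{-\xi(|S|-1)}\le e^\xi-1\egaldef\zeta .
\]
Take $\varepsilon_0$ so small that $\xi\le c$ and $1-\zeta\ge e^{-c}$. Since
$4(|S|-1)\ge2|S|$, \eqref{eq:dom} implies
\begin{equation}\label{eq:KP}
 \sum_{S\ni v}|w^{v,t}(S)|\,e^{2c|S|}\le\zeta .
\end{equation}

This is the usual convergence criterion for polymer systems~\cite{GK,KP},
and we conclude by the usual induction on $|U|$. Suppose that the
proposition holds for the proper subsets of $U$. Averaging over $t$ shows
that removing a node from such a set multiplies $|\Xi(z)|$ by at most
$1/(1-\zeta)\le e^c$. Hence
$|\Xi_{U\setminus S}(z)/\Xi_{U\setminus v}(z)|\le e^{c|S|}$. Now
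\eqref{eq:rec} and \eqref{eq:KP} give $|R_U^{v,t}(z)-1|\le\zeta$. Averaging
over $t$ once more shows that $\Xi_U(z)\ne0$.
\end{proof}

\begin{proposition}\label{prop:comp}
Let $x$ be $\delta$-polarized. There are continuous functions $r_i$ of $x$,
with $|r_i(x)|\le C\varepsilon$, such that
\begin{equation}\label{eq:r}
 \atanh\E_{P_{h^x}}\sigma_i=\atanh x_i+r_i(x).
\end{equation}
These means, and $\log Z(h^x)$, can be computed within $\theta$, with failure
probability at most $\theta$, in time polynomial in $N$ and $1/\theta$.
\end{proposition}

\begin{proof}
By \eqref{eq:center}, $P_{h^x}(\sigma_i=s)$ is proportional to
$p(\sigma_i=s)R_\V^{i,s-x_i}(1)$. Thus \eqref{eq:r} holds with
\[
 r_i(x)=\frac12\log\frac{R_\V^{i,1-x_i}(1)}{R_\V^{i,-1-x_i}(1)},
 \qquad|r_i(x)|\le2\zeta .
\]
The algorithm is given in the Appendix.
\end{proof}

\section{An inference algorithm}\label{sec:algo}

We now look for a vector $x$ such that $Q=P_{h^x}$.
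Proposition~\ref{prop:comp} will be used with $\delta/2$ in place of
$\delta$, and $C_1$ denotes its constant.

The mean field equations may have many solutions. We remove the unwanted
ones by lowering the slope of $\tanh$. Let $k_i=\beta_i+\delta/2$ and
\[
 T_i(t)\egaldef\operatorname{sign}(t)\min\bigl(|t|/k_i,\ \tanh|t|\bigr).
\]
The function $T_i$ is continuous and strictly increasing. It coincides with
$\tanh$ exactly where $\kappa(\tanh t)\ge k_i$, apart from $t=0$. By
Lemma~\ref{lem:KS}, it is therefore $1/k_i$-Lipschitz. Moreover,
\begin{equation}\label{eq:T}
 \text{if }\kappa(u)\ge k_i,\text{ then}\qquad T_i(t)=u\iff t=\atanh u .
\end{equation}

\subsection{Accuracy of mirror BP}

Write the belief at $i$ as a spin of mean $m_i$, and the message from $j$ to
$i$ as $\exp(\mu_{j\to i}\sigma_i)$. A fixed point of mirror BP~\cite{MLF}
satisfies
\begin{equation}\label{eq:mbp}
 \tanh\mu_{j\to i}=\tanh J_{ij}\,\tanh(\atanh m_j-\mu_{i\to j}),
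\end{equation}
with $m_i=b_i$ on $\V^*$, and $\atanh m_i=h_i+\sum_j\mu_{j\to i}$ elsewhere.

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
We first check the last assertion. For $|u|\le1$, the number
$\atanh(u\tanh J_{ij})$ lies between $u\tanh J_{ij}$ and $uJ_{ij}$. Hence
\eqref{eq:mbp} implies $|\mu_{i\to j}|\le|J_{ij}|$, and then
\begin{equation}\label{eq:msg}
 |\mu_{j\to i}-J_{ij}m_j|\le J_{ij}^2+|J_{ij}|^3/3\le2J_{ij}^2 .
\end{equation}
Summing over $j$ gives \eqref{eq:res}.

Let $\rho=\max(C_1,4\beta/\delta)\,\varepsilon$. For $\varepsilon_0$ small,
every $x\in(-1,1)^\V$ with $\|x-m\|_\infty\le\rho$ is $\delta/2$-polarized.
On this convex set, define the continuous map
\[
 \Phi_i(x)\egaldef
 \begin{cases}
 \tanh\bigl(\atanh b_i-r_i(x)\bigr),& i\in\V^*,\\
 T_i\bigl(h_i+(Jx)_i\bigr),& i\notin\V^*.
 \end{cases}
\]
For $i\in\V^*$, we have $|\Phi_i(x)-m_i|\le C_1\varepsilon\le\rho$. For
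$i\notin\V^*$, we have $m_i=T_i(\atanh m_i)$, so \eqref{eq:res} gives
\[
 |\Phi_i(x)-m_i|\le\frac{2\beta\varepsilon+\beta_i\rho}{\beta_i+\delta/2}
 \le\rho .
\]
The values of $\Phi$ are also bounded away from $\pm1$. Thus $\Phi$ maps a
compact convex set into itself, and has a fixed point $x$ by Brouwer's
theorem.

By \eqref{eq:T}, $h^x=h$ outside $\V^*$. By \eqref{eq:r}, the means of
$P_{h^x}$ on $\V^*$ are the $b_i$. Therefore $Q=P_{h^x}$, and
$|\E_Q\sigma_i-m_i|\le C_1\varepsilon+\rho$.
\end{proof}

\subsection{Computing the exact update}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Write $Q=P_{g^*}$, and let $m$ be its vector of means. Then $Q$ is also the
updated model when $m$ is prescribed on all of $\V$. In that case
\eqref{eq:res} is void. The previous proof shows that $g^*=h^{x^*}$, where
\begin{equation}\label{eq:xstar}
 |\atanh x^*_i-\atanh m_i|\le C_1\varepsilon\qquad\text{for all }i .
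\end{equation}

\emph{Locating the fields.} The algorithm first solves
\[
 \hat x_i=b_i\quad(i\in\V^*),\qquad
 \hat x_i=T_i\bigl(h_i+(J\hat x)_i\bigr)\quad(i\notin\V^*).
\]
This is a contraction in sup norm, with ratio at most
$\beta/(\beta+\delta/2)$, so iteration converges geometrically from any
starting point. By \eqref{eq:T}, $x^*$ satisfies the second family of
equations. The maximum of $|\hat x_i-x_i^*|$ is therefore either zero or
attained on $\V^*$, and it is at most $C_1\varepsilon$. Consider the box
\[
 B\egaldef\bigl\{g:\ g=h\text{ outside }\V^*,\quad
 |g_i-\atanh b_i+(J\hat x)_i|\le3\beta C_1\varepsilon\text{ for }i\in\V^*\bigr\}.
\]
By \eqref{eq:xstar}, it contains $g^*$.

\emph{Evaluating models in the box.} For $g\in B$, the equations
$x_i=T_i(g_i+(Jx)_i)$, $i\in\V$, again define a contraction. Let $x(g)$ be
their solution, so that $x(g^*)=x^*$. Considering a coordinate where the
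difference is largest, we find
\[
 \|x(g)-x^*\|_\infty\le\frac2\delta\|g-g^*\|_\infty
 \le\frac{12\beta C_1\varepsilon}\delta .
\]
For $\varepsilon_0$ small, $x(g)$ is thus $\delta/2$-polarized, and
$g=h^{x(g)}$ by \eqref{eq:T}. Proposition~\ref{prop:comp} then computes
$\log Z(g)$ and the means of $P_g$, for any $g\in B$.

\emph{Optimizing.} By the definition of $F$, the convex function
\[
 \mathcal D(g)\egaldef\log Z(g)-\sum_{i\in\V^*}g_ib_i
\]
satisfies $\mathcal D(g)=F+\KL(Q\|P_g)$ on $B$. Its partial derivatives are
$\E_{P_g}\sigma_i-b_i$. Both its gradient and the diameter of $B$ are
$O(\sqrt N)$ in Euclidean norm. Run $n$ steps of projected gradient descent,
with gradients computed within $\theta'$ in each coordinate. The standard
bound for this method shows that the average $g$ of the iterates satisfies
\[
 \mathcal D(g)-F=O(N/\sqrt n+N\theta').
\]
For $n$ and $1/\theta'$ polynomial in $N/\theta$, this is at most
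$\theta^2/8$, and the total failure probability is below $1/4$. By Pinsker's
inequality, $P_g$ is within $\theta/4$ of $Q$ in total variation, which
gives (c). Computing $\mathcal D(g)$ and the means of $P_g$ within
$\theta/2$ gives (a) and (b).
\end{proof}

\subsection{Calibration of the Bethe model}

Let $p_{ij}$ be positive pair distributions on the edges of a graph, with
compatible marginals $p_i$ of means $m_i$. Let $J_{ij}$ be the coefficient
of $\sigma_i\sigma_j$ in $\log p_{ij}$, and assume \eqref{eq:class}. The
model used in~\cite{MLF} is
\[
 P^{(\alpha)}\propto\prod_{ij}\Bigl(\frac{p_{ij}}{p_ip_j}\Bigr)^\alpha
 \prod_ip_i,\qquad 0\le\alpha\le1 .
\]
There, $\alpha$ is increased until the output of BP jumps away from the
$p_i$. The next result gives an explicit range for $\alpha$, in terms of the
true marginals.

\begin{proposition}\label{prop:alpha}
If $\alpha\beta_i+\delta\le\kappa(m_i)$ for all $i$, then every mean of
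$P^{(\alpha)}$ is within $C\varepsilon$ of $m_i$. Conversely, consider the
complete graph with $J_{ij}=\beta/N$ and $m_i=m>0$. If
$\alpha\beta>\kappa(m)$, then for large $N$ all the means of $P^{(\alpha)}$
are negative.
\end{proposition}

\begin{proof}
Write the coefficient of $\sigma_i$ in $\log p_{ij}$ as
$\atanh m_i-\mu_{j\to i}$. The fact that $p_{ij}$ has marginal $p_i$ is then
exactly \eqref{eq:mbp}. The model $P^{(\alpha)}$ has couplings $\alpha J$
and fields $\atanh m_i-\alpha\sum_j\mu_{j\to i}$. By \eqref{eq:msg},
Theorem~\ref{thm:acc} applies with $\V^*=\emptyset$.

On the complete graph, the fields converge to
$m(\kappa(m)-\alpha\beta)<0$. A ferromagnet with negative fields has
negative means.
\end{proof}

In this example, $m$ remains a locally stable solution of the limiting mean
field equation until $\alpha\beta=1/(1-m^2)$, which is larger than
$\kappa(m)$. Local stability of a fixed point is thus not a sufficient test
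for the calibration.

\section{Hardness below the threshold}\label{sec:hard}

Below $m^*$, a Curie--Weiss block can meet its constraints by mixing its two
phases. The phase of the block is then a free binary variable, and we use it
to encode a coloring.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix an integer $q\ge3$ such that $m\egaldef b/(1-2/q)<m^*(\beta)$, and let
$\beta'=\kappa(m)<\beta$. It is NP-complete to decide whether a graph $G$ on
$n$ vertices is $q$-colorable~\cite{GareyJ}. We may assume that $n$ is
large.

Let $\Gamma$ be the Cartesian product of $G$ with the complete graph $K_q$.
It has $k=qn$ vertices. Its independent sets of size $n$ are exactly the
proper $q$-colorings of $G$. If $G$ is colorable, the $q$ cyclic shifts of a
coloring partition $\Gamma$ into independent sets. Otherwise, every
independent set has at most $n-1$ vertices.

Replace each vertex of $\Gamma$ by a block of $L=k^6$ spins, so that $N=kL$.
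Let $\lambda=k^{-4}$. Two spins in the same block have coupling $\beta'/L$,
and two spins in adjacent blocks have coupling $-\lambda/L$. Then
$\beta_i\le\beta'+k^{-3}$, and \eqref{eq:class} holds for large $k$.
Prescribe the mean $b$ at every node.

\emph{The free energy.} Let $X_v$ be the average of the spins in block $v$.
The energy is
\[
 H_0=L\Bigl(\frac{\beta'}2\sum_vX_v^2
 -\lambda\sum_{uv\in\Gamma}X_uX_v\Bigr)-\frac{k\beta'}2 .
\]
Under the constraints, $\E X_uX_v=\E(m-X_u)(m-X_v)+2mb-m^2$. Let $e(\Gamma)$
be the number of edges of $\Gamma$, and
\[
 F_0\egaldef N\Bigl(\log2-I(m)+\frac{\beta'm^2}2\Bigr)
 -L\lambda\,e(\Gamma)(2mb-m^2)-\frac{k\beta'}2 .
\]

Suppose that $G$ is colorable. Choose one of the $q$ independent sets
uniformly at random. Then draw the spins independently, with mean $-m$ in
the blocks of this set and $m$ elsewhere. This law has means $b$, and its
entropy is at least $N(\log2-I(m))$. It satisfies $\E X_v^2\ge m^2$, and
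$\E(m-X_u)(m-X_v)=0$ on each edge. Hence $F\ge F_0$.

Suppose now that $G$ is not colorable. By conditioning on the $X_v$,
\[
 \mathrm{Ent}(Q)\le k\log(L+1)+L\sum_v\E_Q\bigl[\log2-I(X_v)\bigr].
\]
Let $d_v=\bigl||X_v|-m\bigr|$, so that $(X_v^2-m^2)^2\ge m^2d_v^2$.
Lemma~\ref{lem:KS} gives
\begin{equation}\label{eq:no}
 F\le F_0+k\log(L+1)
 -L\,\E_Q\Bigl[\frac{m^2}{12}\sum_vd_v^2
 +\lambda\sum_{uv\in\Gamma}(m-X_u)(m-X_v)\Bigr].
\end{equation}
Let $s_v$ be the indicator of $X_v<0$. Then $|m-X_v-2ms_v|=d_v$, which has
two consequences:
\[
 (m-X_u)(m-X_v)\ge4m^2s_us_v-2(d_u+d_v),\qquad
 \sum_v\E_Qs_v\ge n-\frac1{2m}\sum_v\E_Qd_v .
\]
Deleting one end of each edge inside $\{v:s_v=1\}$ leaves an independent
set. Thus $\sum_{uv\in\Gamma}s_us_v\ge\sum_vs_v-(n-1)$, and
\[
 \E_Q\sum_{uv\in\Gamma}(m-X_u)(m-X_v)\ge4m^2-4k\sum_v\E_Qd_v .
\]
Since $m^2d^2/12-4k\lambda d\ge-48k^2\lambda^2/m^2$ for all $d$, the
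expectation in \eqref{eq:no} is at least
$4\lambda m^2-48k^3\lambda^2/m^2$. For large $k$, this exceeds
$3\lambda m^2$, and $F\le F_0-2m^2k^2$.

Computing $F$ within $1$ therefore decides whether $G$ is colorable. Since
$\mathrm{NP}\subset\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$, this
settles (a). It remains to compute $F$ from either of the other two tasks.

\emph{The predictions.} For couplings $tJ$ with $0\le t\le1$, the free
energy is convex in $t$, and is explicit at $t=0$. Its derivative
$\sum_{i<j}J_{ij}\E_Q\sigma_i\sigma_j$ is monotone and bounded by $\beta N$.
By a Riemann sum, it is enough to compute the pair correlations to inverse
polynomial accuracy.

Given $i\ne j$, add an unobserved node $o$ with field $1$. Couple it to both
$i$ and $j$, with a fixed strength
$0<a\le\min(\varepsilon,1,\beta-\beta')/4$. Summing over $\sigma_o$ creates
fields at $i$ and $j$, and a coupling $a'\in[0,a^2]$ between them. We cancel
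the latter by subtracting $a'$ from $tJ_{ij}$. For large $k$,
\eqref{eq:class} still holds. By uniqueness of the fields, the updated law
of the original spins is unchanged. Finally,
\[
 \E_Q\sigma_o=\E_Q\tanh\bigl(1+a(\sigma_i+\sigma_j)\bigr)
 =c_0+c_1b+c_2\,\E_Q\sigma_i\sigma_j ,
\]
with explicit constants, and $c_2<0$ because $\tanh$ is strictly concave on
$(0,\infty)$. The prediction at $o$ thus gives the pair correlation.

\emph{The fields.} Fix $b'\in(m^*(\beta),1)$. For $t\in[b,b']$, let $F(t)$
and $g^*(t)$ be the free energy and the fields when all the prescribed means
equal $t$. The function $F$ is concave, with $F'(t)=-\sum_ig^*_i(t)$. From
$t=\E_Q\tanh(g_i^*+(J\sigma)_i)$, we get $|g^*_i|\le\atanh b'+\beta$.

Suppose that $P_g$ is within $\theta$ of $Q$ in total variation. The two
conditional probabilities of $\sigma_i=1$, given the other spins, then differ
by at most $2\theta$ on average under $Q$. Under $Q$ they are bounded away
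from $0$ and $1$, and their log-odds always differ by $2(g_i-g_i^*)$. Hence
$|g_i-g_i^*|=O(\theta)$ for small $\theta$. A Riemann sum now gives
$F(b)-F(b')$. For large $k$, the value $F(b')$ is provided by
Theorem~\ref{thm:alg}.
\end{proof}

\section{Conclusion}

For Ising models with weak individual couplings, the means of the spins
decide whether soft constraints can be handled:
\begin{itemize}
 \item above the spontaneous magnetization, mirror BP is accurate at each
 node, and its error can be removed in polynomial time;
 \item below it, the free energy, the predictions and the fields are all
 hard to compute in the worst case.
\end{itemize}
The threshold is the point where two phases begin to coexist. It comes
before the point where a fixed point loses its local stability.

Two limitations should be stated. First, $\varepsilon_0$ is small, and it
shrinks with the distance to the threshold. Networks of small degree with
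strong couplings, such as those in the experiments of~\cite{MLF}, are not
covered. For them, the spontaneous magnetization of the regular tree is the
natural candidate for the threshold, but we have no proof. Second, we do not
obtain a sampler for $Q$. The usual reduction from sampling to counting does
not apply, because conditioning on some spins can destroy the polarization
of the others.

\appendix
\section{End of the proof of Proposition~\ref{prop:comp}}

The means are explicit functions of the ratios $R_\V^{v,t}(1)$. By
\eqref{eq:center}, $Z(h^x)$ is an explicit multiple of $\Xi_\V$. The latter
is a product of $N$ factors
$\Xi_U/\Xi_{U\setminus v}=\E R_U^{v,\varphi_v}(1)$, each lying in
$[1/2,3/2]$. It is therefore enough to compute one ratio $R_U^{v,t}(1)$
within $\theta$, in time polynomial in $N$ and $1/\theta$.

We truncate its Taylor series, as in Barvinok~\cite{Barvinok} and Helmuth et
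al.~\cite{HPR}. Write $R_U^{v,t}(z)=1+\sum_{k\ge1}R_kz^k$.
Proposition~\ref{prop:zero} and Cauchy's estimate give $|R_k|\le e^{-ck}$,
so only the first $K=O(\log(2/\theta))$ coefficients are needed. Since the
degrees are not bounded, we cannot enumerate connected sets. We sample them
by percolation instead, an idea also used by Blanca et al.~\cite{BCP}.

\paragraph{Sampling connected sets.}
Inside a given set of nodes, open each pair $ij$ independently with
probability $1-e^{-4|J_{ij}|}$. Let $\pi(S)$ be the probability that the
open cluster of a given node of $S$ is exactly $S$. The couplings touching
$S$ have total absolute value at most $\beta|S|$, so
\[
 \pi(S)\ge e^{-4\beta|S|}\sum_G\prod_{ij\in G}\bigl(e^{4|J_{ij}|}-1\bigr),
\]
where $G$ ranges over the connected graphs on $S$. As
$|\varphi_i\varphi_j|\le4$,
\begin{equation}\label{eq:pi}
 |w(S)|\le e^{4\beta|S|}\pi(S),\qquad
 |w^{v,t}(S)|\le e^{4\beta|S|}\pi(S).
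\end{equation}
The numbers $w(S)$, $w^{v,t}(S)$ and $\pi(S)$ can be computed in time
$2^{O(|S|)}\mathrm{poly}(N)$. Indeed, for each subset of $S$, the sum over
all graphs is computed directly, by summing over spins where needed. The
sums over connected graphs then follow by induction, by isolating one
component as in \eqref{eq:rec}.

\paragraph{A recursion for the coefficients.}
Let $U'=U\setminus v$. For $X\subset U'$, write
\[
 \frac{\Xi_{U'\setminus X}(z)}{\Xi_{U'}(z)}=\sum_{k\ge0}\rho_k(X)z^k ,
\]
so that $\rho_0(X)=1$. Set $\rho_k=0$ for $k<0$. List $X$ as
$v_1,\dots,v_r$, and let $X_l=\{v_1,\dots,v_l\}$. Apply \eqref{eq:rec},
without superscripts, to the node $v_l$ of $U'\setminus X_{l-1}$, and sum
over $l$. For $k\ge1$, this gives
\begin{equation}\label{eq:rho}
 \rho_k(X)=-\sum_{l=1}^r\ \sum_{S:\,v_l\in S\subset U'\setminus X_{l-1}}
 w(S)\,\rho_{k-|S|}(X_{l-1}\cup S).
\end{equation}

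\paragraph{An unbiased estimator.}
Let $\hat\rho_0(X)=1$. For $k\ge1$, choose $l\in\{1,\dots,r\}$ with
probability $2^{-(r-l+1)}$, and return $0$ with the remaining probability.
Draw the cluster $S$ of $v_l$ inside $U'\setminus X_{l-1}$, and return $0$
unless $2\le|S|\le k$. Otherwise return
\[
 \hat\rho_k(X)=-2^{r-l+1}\,\frac{w(S)}{\pi(S)}\,
 \hat\rho_{k-|S|}(X_{l-1}\cup S),
\]
using fresh randomness in the recursive call. By \eqref{eq:rho} and
\eqref{eq:pi}, this estimator is unbiased.

Let $M=2e^{4\beta}$. We have $|\hat\rho_k(X)|\le2^{|X|}M^k$ by induction on
$k$, because
\[
 2^{r-l+1}\,e^{4\beta|S|}\,2^{l-1+|S|}\,M^{k-|S|}=2^rM^k .
\]
Finally, by \eqref{eq:rec},
\[
 R_k=\sum_{S:\,v\in S\subset U}w^{v,t}(S)\,\rho_{k-|S|}(S\setminus v).
\]
Drawing $S$ as the cluster of $v$ in $U$ gives an unbiased estimator of
$R_k$. It is bounded by $M^k$, and is computed in time
$2^{O(k)}\mathrm{poly}(N)$. For $k\le K$, both quantities are polynomial in
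$N$ and $1/\theta$.By Hoeffding's inequality, averaging polynomially many copies gives each
$R_k$ within $\theta/(2K)$, with total failure probability at most $\theta$.
This concludes the proof.\qed

\end{document}
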